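# A Universal Linear Rate for Weakly Nonlinear Complementarity Problems with $H_+$-Matrices and Arbitrary Monotone Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly nonlinear complementarity problems and inclusions with an $H_+$-matrix $A$ and a diagonal nondecreasing term $\phi$ are considered. The term $\phi$ is known only through its values. It may be discontinuous and need not be convex or concave. It is proven that $O(\log(1/\varepsilon))$ evaluations of $\phi$ and $O(\log(1/\varepsilon))$ linear solves reduce the componentwise error bound given by the initial residual by the factor $\varepsilon$. The constants are absolute. For complementarity problems with an M-matrix, a step uses four evaluations and four diagonal shifts of $A$, and the solution is enclosed between bounds whose distance decays like $0.97^k$. The order of the number of evaluations is optimal already in dimension one. The constant in the number of solves is large.

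**AMS subject classifications:** 90C33, 65H10, 65G40, 65Y20

**Key words:** Weakly nonlinear complementarity problem, $H_+$-matrix, diagonal penalty, two-sided bounds, mesh independence.

## 1. Introduction

Discretised free boundary problems with a reaction term lead to the nonlinear complementarity problem (NCP)

$$
Au+\phi(u)\ge0,\qquad u\ge0,\qquad u^T\big[Au+\phi(u)\big]=0, \tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$, $\phi(u)=(\phi_1(u_1),\dots,\phi_n(u_n))^T$, and every $\phi_i$ is nondecreasing. Such problems are called weakly nonlinear [3], although the nonlinearity can be severe. It has jumps in phase transition models and infinite slopes in porous medium flow.

Modulus-based splitting methods [4] were extended to (1.1) in [9, 15]. Their convergence estimates depend on $A$ and on the slopes of $\phi$, as do those of stabilised fixed point iterations [11]. Nested Newton methods are available for related systems [5], and asymptotic rates are known for monotone multigrid methods [10]. Active set methods can be mesh dependent even for linear obstacle problems, where the observed number of steps doubles with each refinement [13].

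He, Zheng and Vong [7] proposed alternating direction methods for symmetric positive definite $A$. They evaluate $\phi$ at the previous iterate, so that only linear systems with the matrix $A+\beta\Lambda^2$ arise. Their formulation allows any positive diagonal $\Lambda$, but their algorithms use a scalar one. They prove convergence, without a rate, when $\sup\phi_i'<\lambda_{\min}(A)$, and they observe it in an example that violates this condition. This suggests a question. If the diagonal penalty is free and $\phi$ is only evaluated, how many linear systems does (1.1) cost, and must $\phi$ be restricted at all?

The closest complexity results that we know are the following. For constant $\phi$ and symmetric M-matrices, Vladu [14] needs $\widetilde O(n^{1/3})$ linear solves. Chen, Peng and Wang [6] obtain nearly linear time for symmetric graph Laplacians by a combinatorial method, whose subproblems admit concave piecewise linear $\phi_i$. Hochbaum and Shanthikumar [8] treat general separable convex terms by solving a linear program at every scale of accuracy. In such an approach, even a subproblem solver of logarithmic cost leads to a product of logarithms.

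We show that for $H_+$-matrices each bit of accuracy costs a bounded number of linear solves, for every monotone $\phi$. The main results are as follows:

- Let $A$ be a nonsingular M-matrix, not necessarily symmetric, and let $v>0$ satisfy $Av\ge(-\phi(0))_+$. After $k$ steps, a trisection method encloses the solution of (1.1) in a box of width at most $5\cdot0.97^k\,v$. A step requires four evaluations of $\phi$ and a fixed number of solves with four matrices $A+D$, where $D\ge0$ is diagonal (Theorem 3.1).

- Consider any diagonal maximal monotone term and any $H_+$-matrix, with comparison matrix $\langle A\rangle$. Let $r$ be the initial residual and let $v>0$ satisfy $\langle A\rangle v\ge|r|$. A box of width $\varepsilon v$ is found with $O(\log(1/\varepsilon))$ evaluations and linear solves of order at most $2n$. The constant does not depend on $n$, $A$ or $\phi$ (Theorem 3.2).

- With a known randomised linear solver, the number of operations is nearly linear in the number of nonzeros of $A$, and polylogarithmic in a condition number and in $1/\varepsilon$ (Corollary 3.1).

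Symmetric positive definite matrices outside the class $H_+$ are not covered. The proof uses about $8\cdot10^6$ solves per step, so these are complexity results, and no practical efficiency is claimed.

Monotone iterations [12] and enclosures for H-matrices [2] are classical. Our inner iteration uses the explicit treatment of the nonlinearity in [7, (2.8)], without a multiplier. There are two new ingredients. One is a potential built from the product of the local width and the local residual. The other is a single linear solve that cuts down arbitrarily large increments of $\phi$.

The method is described in Section 2 and analysed in Section 3. Section 4 gives examples and a lower bound, and Section 5 concludes.

## 2. The Trisection Method

Products, quotients, inequalities and absolute values of vectors are componentwise. We write $x_+=\max(x,0)$ and $x_-=(-x)_+$, and $1_{\{\cdot\}}$ denotes an indicator vector. All M-matrices are nonsingular. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. An $H_+$-matrix has a positive diagonal and a comparison matrix which is an M-matrix.

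Let $\phi_i:\mathbb R\to[-\infty,+\infty]$ be nondecreasing, and let $\phi(u\pm)$ denote the one-sided limits. Problem $P(A,\phi)$ consists in finding $u\in\mathbb R^n$ such that

$$
\phi(u-)\le-Au\le\phi(u+). \tag{2.1}
$$

Taking $\phi_i=-\infty$ on $(-\infty,0)$ gives (1.1), and this is how we understand (1.1) when $\phi$ has jumps. One evaluation means computing the vector $\phi(x)$ for one $x\in\mathbb R^n$.

We assume that vectors $u^{(0)},y^{(0)}\in\mathbb R^n$ with $\phi(u^{(0)}-)\le y^{(0)}\le\phi(u^{(0)}+)$ are given, and we choose $v$ so that

$$
r=Au^{(0)}+y^{(0)},\qquad v>0,\qquad \langle A\rangle v\ge|r|. \tag{2.2}
$$

The vector $v=\langle A\rangle^{-1}|r|$ is admissible whenever it is positive. For (1.1) we take $u^{(0)}=0$ and $r=y^{(0)}=\min(\phi(0),0)$.

If $A$ is an $H_+$-matrix, then (2.1) has a unique solution $u^*$. Indeed, solving the $i$-th inclusion for $u_i$ defines a map with componentwise Lipschitz constants $|a_{ij}|/a_{ii}$, $j\ne i$, and this map is a contraction in a weighted maximum norm. We often use that

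$$
x_i<u_i^*\ \Rightarrow\ \phi_i(x_i)\le-(Au^*)_i,\qquad
x_i>u_i^*\ \Rightarrow\ \phi_i(x_i)\ge-(Au^*)_i. \tag{2.3}
$$

The algorithms are stated for $P(A,\psi)$ with an M-matrix $A$ and a real-valued nondecreasing diagonal map $\psi$. The general case is reduced to this one in Section 3. Let $c(\cdot)$ denote the componentwise projection onto $[0,1]$.

---

**Algorithm 2.1** Displacement of one bound

**Input:** $A$ and vectors $s>0$, $a\in\mathbb R^n$, $h\ge0$.

1. Set $p=(a_+-As)_+$, $\ D=\operatorname{diag}\big((p+a_-/50)/s\big)$ and $B=A+D$.

2. Solve $\big(B+\operatorname{diag}(h/(51s))\big)q=Bs$ and set $g=h\min\{1,255q/s\}$.

3. Set $\Omega=\operatorname{diag}\big((4g+25a_-)/s\big)$ and
$$
G(x)=a_+-a_-\,c(1+25x/s)+g\,c(4-4x/s).
$$

4. Starting from $z^{(0)}=-s/25$, perform $L=2^{22}$ iterations
$$
(B+\Omega)z^{(l+1)}=\Omega z^{(l)}+G(z^{(l)}). \tag{2.4}
$$

**Output:** $z=z^{(L)}$.

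---

Here $s$ is the largest permitted displacement, $a$ is a residual, and $h$ is an increment of $\psi$. The vector $h$ can be arbitrarily large. Step 2 replaces it by a vector $g$ for which (2.4) converges at an absolute rate. The vector $hq/s$ plays the role of an equilibrium measure in potential theory.

---

**Algorithm 2.2** Trisection method

**Input:** $A$, $\psi$ and bounds $\underline u<\overline u$ that enclose the solution of $P(A,\psi)$.

**Repeat:**

1. Set $t=\overline u-\underline u$, $\ s=t/5$ and
$$
\begin{aligned}
\overline a&=A\overline u+\psi(\overline u-t/3),&
\overline h&=\psi(\overline u-s)-\psi(\overline u-t/3),\\
\underline a&=-A\underline u-\psi(\underline u+t/3),&
\underline h&=\psi(\underline u+t/3)-\psi(\underline u+s).
\end{aligned}
$$

2. Compute $\overline z$ from $(s,\overline a,\overline h)$ and $\underline z$ from $(s,\underline a,\underline h)$ by Algorithm 2.1.

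3. Replace $\overline u$ by $\overline u-\overline z$ and $\underline u$ by $\underline u+\underline z$.

---

Each step uses four evaluations of $\psi$ and $2L+2$ solves with four diagonal shifts of $A$. The displacements may be slightly negative, so the boxes need not be nested.

## 3. Convergence

In Lemmas 3.1–3.3, $A$ is an M-matrix and $v>0$ satisfies $Av\ge0$. Define

$$
\mathcal E(x)=\frac{A^{-1}(x/v)}{v}.
$$

This map from $\mathbb R^n$ to $\mathbb R^n$ is linear and order preserving. The first lemma collects classical facts: Kato's inequality, the maximum principle and a convexity inequality.

**Lemma 3.1.** *Let $B=A+D$ with a diagonal $D\ge0$, and let $x\in\mathbb R^n$.*

*(i) $Bx_+\le1_{\{x>0\}}Bx$.*

*(ii) If $(Bx)_i\le0$ whenever $x_i>0$, then $x\le0$.*

*(iii) $\mathcal E(x\,Bx)\ge\mathcal E(x\,Ax)\ge\frac12(x/v)^2$.*

*Proof.* Part (i) holds because the off-diagonal entries of $B$ are nonpositive. Under the assumption of (ii) it gives $Bx_+\le0$, and $B^{-1}\ge0$ yields $x_+=0$.

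For (iii), fix $i$ and put $\gamma=x_i/v_i$. We have $x_j^2/v_j\ge2\gamma x_j-\gamma^2v_j$, with equality for $j=i$. Hence

$$
\big(A(x^2/v)\big)_i\le2\gamma(Ax)_i-\gamma^2(Av)_i\le2x_i(Ax)_i/v_i.
$$

Applying $A^{-1}$ and dividing by $v$ gives the second inequality. The first follows from $D\ge0$. □

**Lemma 3.2.** *The output of Algorithm 2.1 has the following properties.*

*(a) $-s/25\le z\le s$.*

*(b) $(Az)_i\le a_i+h_i$ whenever $z_i>0$.*

*(c) There is a vector $\xi\ge0$ with $\mathcal E(s\xi)\le2^{-12}\mathcal E(s\,Bs)$ such that*

$$
a+h\,1_{\{z<0.51s\}}-Az\le Dz+\xi .
$$

*Proof.* The definition of $D$ gives

$$
Bs\ge a_++a_-/50\ge0. \tag{3.1}
$$

We first bound $\Omega$. By (3.1), $q\ge0$. With $\mu=hq/s\ge0$, the equation for $q$ reads

$$
B(s-q)=\mu/51. \tag{3.2}
$$

Thus $0\le q\le s$, $\ \mu\le g\le255\mu$ and $B^{-1}\mu\le51s$. Apply Lemma 3.1(iii) to $s+q$, which lies between $s$ and $2s$:

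$$
0\le\mathcal E\big((s+q)(2Bs-\mu/51)\big)\le4\mathcal E(s\,Bs)-\mathcal E(s\mu)/51 .
$$

So $\mathcal E(s\mu)\le204\,\mathcal E(s\,Bs)$. Since $\Omega s\le1020\mu+1250Bs$, we obtain

$$
B^{-1}\Omega s\le2^{16}s,\qquad \mathcal E(s\,\Omega s)\le2^{18}\mathcal E(s\,Bs). \tag{3.3}
$$

The map $G$ is diagonal, continuous and nonincreasing, so $Bz^*=G(z^*)$ has a unique solution. We claim that

$$
-s/25\le z^*\le s,\qquad z^*\ge\tfrac34s-51q. \tag{3.4}
$$

Each bound follows from Lemma 3.1(ii). In components where $z^*>s$, we have $G(z^*)=a\le Bs$. Where $z^*<-s/25$, we have $G(z^*)\ge0\ge-Bs/25$. Where $z^*<\frac34s-51q$, the relations (3.1) and (3.2) give

$$
G(z^*)\ge g-a_-\ge\mu-50Bs\ge B\big(\tfrac34s-51q\big).
$$

Next we consider (2.4). The map $x\mapsto\Omega x+G(x)$ is order preserving, and $Bz^{(0)}\le0\le G(z^{(0)})$. Therefore $z^{(0)}\le z^{(1)}\le\dots\le z^*$, which proves (a). Put $Q=(B+\Omega)^{-1}\Omega\ge0$. Since $G$ is nonincreasing,

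$$
z^*-z^{(l)}\le Q^l(z^*-z^{(0)})\le2Q^ls .
$$

The matrix $W=B^{-1}\Omega\ge0$ satisfies $W=Q+QW$, so that $Q+\dots+Q^l\le W$. Moreover, $Qs\le s$ by (3.1). Hence $l\,Q^ls\le Ws\le2^{16}s$, and in particular $Q^{2^{17}}s\le s/2$. As $L-1\ge31\cdot2^{17}$,

$$
z^*-z^{(L-1)}\le2^{-30}s. \tag{3.5}
$$

Set $\xi=\Omega(z^{(L)}-z^{(L-1)})\ge0$. The bound on $\mathcal E(s\xi)$ follows from (3.3) and (3.5). We have $Bz=G(z^{(L-1)})-\xi$ and $0\le G(z^{(L-1)})-G(z)\le\xi$, so that

$$
G(z)-\xi\le Bz\le G(z). \tag{3.6}
$$

Where $z>0$, this gives $Az\le Bz\le a+g\le a+h$, which is (b).

Finally, $G(z)\ge a$ in all components. Where $z<0.51s$, (3.5) gives $z^*<0.55s$, and then (3.4) gives $255q>s$. In these components $g=h$ and $G(z)\ge a+h$. Now (c) follows from the left inequality in (3.6). □

For the bounds in Algorithm 2.2, define

$$
\rho=\overline a_++\underline a_+,\qquad \Pi=\mathcal E(t\rho).
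$$

The monotonicity of $\psi$ implies $At\le\overline a+\underline a\le\rho$. Consequently,

$$
(At)_+\le\rho,\qquad (At)_-\le\rho-At,\qquad \overline a_-+\underline a_-\le\rho-At .
$$

Multiplying by $t$ and using Lemma 3.1(iii), we get

$$
(t/v)^2\le2\Pi,\qquad \mathcal E\big(t(At)_-\big)\le\Pi,\qquad \mathcal E\big(t(\overline a_-+\underline a_-)\big)\le\Pi. \tag{3.7}
$$

Thus $\Pi$ controls the width of the box. In the next lemma, primes denote the quantities after one step.

**Lemma 3.3.** *After a step of Algorithm 2.2, the new bounds enclose the solution, and*

$$
\tfrac35t\le t'\le1.02\,t,\qquad \Pi'\le0.93\,\Pi .
$$

*Proof.* Replacing $\psi(x)$ by $-\psi(-x)$ exchanges the two bounds, so one-sided statements need only be checked for $\overline u$.

Let $w$ be the solution and put $e=w-\overline u+\overline z$. Where $e>0$, we have $\overline z>0$ and $w>\overline u-s$. In these components, (2.3) and Lemma 3.2(b) give

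$$
Ae\le-\psi(\overline u-s)-A\overline u+\overline a+\overline h=0.
$$

Hence $e\le0$, that is, $w\le\overline u'$.

In the rest of the proof we use only the following weaker form of (a) and (c), for each displacement:

$$
-s/20\le z\le s,\qquad a+h\,1_{\{z<s/2\}}-Az\le Dz+\xi. \tag{3.8}
$$

The bounds on $t'=t-\overline z-\underline z$ follow at once. The new upper trisection point is

$$
\overline u'-t'/3=\overline u-(t+2\overline z-\underline z)/3 .
$$

By (3.8), it never exceeds $\overline u-s$. Where $\overline z\ge s/2$, it does not exceed $\overline u-t/3$. Therefore

$$
\overline a'\le\overline a+\overline h\,1_{\{\overline z<s/2\}}-A\overline z\le\overline D\,\overline z+\overline\xi .
$$

Put $\overline\theta=\overline z_+/s$ and $\underline\theta=\underline z_+/s$. Their components lie in $[0,1]$, and

$$
\overline a'_+\le\overline\theta\,\overline p+\overline a_-/50+\overline\xi,\qquad
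t'\le t\Big(1-\frac{\overline\theta+\underline\theta}5\Big)+\frac t{50}.
$$

Adding the corresponding estimate for $\underline a'_+$, we arrive at

$$
t'\rho'\le tR+\frac t{50}(\overline p+\underline p)+1.02\,t\Big(\frac{\overline a_-+\underline a_-}{50}+\overline\xi+\underline\xi\Big), \tag{3.9}
$$

where

$$
R=\Big(1-\frac{\overline\theta+\underline\theta}5\Big)\big(\overline\theta\,\overline p+\underline\theta\,\underline p\big).
$$

The function $y(1-y/5)$ is at most $4/5$ on $[0,1]$ and at most $6/5$ on $[0,2]$. We distinguish two kinds of components.

- Suppose $At\ge0$. The larger of $\overline a_+$ and $\underline a_+$ is at least $At/2$, so $\overline p+\underline p\le\rho-At/5$. Hence $R\le\frac45\rho-\frac4{25}At$.

- Suppose $At<0$. Then $\overline p=\overline a_++|At|/5$ and $\underline p=\underline a_++|At|/5$. Hence $R\le\frac45\rho+\frac6{25}|At|$.

In both cases,

$$
R\le\tfrac45\rho+\tfrac2{25}(At)_+-\tfrac6{25}At\le\tfrac{22}{25}\rho-\tfrac6{25}At .
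$$

Lemma 3.1(iii) now gives $\mathcal E(tR)\le0.88\,\Pi$. We also have $\overline p+\underline p\le\rho+\frac25(At)_-$. Applying $\mathcal E$ to (3.9) and using (3.7) yields

$$
\Pi'\le(0.88+0.028+0.0204)\,\Pi+1.02\,\mathcal E\big(t(\overline\xi+\underline\xi)\big). \tag{3.10}
$$

For each displacement, $Bs=\max(As,a_+)+a_-/50$. Thus

$$
\overline Bs+\underline Bs\le\rho+\tfrac25(At)_++(\overline a_-+\underline a_-)/50,
$$

and $\mathcal E\big(t(\overline Bs+\underline Bs)\big)\le2\Pi$. By Lemma 3.2(c), $\mathcal E\big(t(\overline\xi+\underline\xi)\big)\le2^{-11}\Pi$. Substitution in (3.10) gives $\Pi'\le0.93\,\Pi$. □

Below we only use $\Pi'\le0.94\,\Pi$, which leaves room for inexact solves. Note that $0.94<0.97^2$ and $0.94^{12}<1/2$.

**Theorem 3.1.** *Let $A$ be an M-matrix, let $\phi_i:[0,\infty)\to\mathbb R$ be nondecreasing, and let $u^*$ solve (1.1). Put $r=\min(\phi(0),0)$, and let $v>0$ satisfy $Av\ge|r|$. Define $\psi_i(x)=\phi_i(x)$ for $x>0$ and $\psi_i(x)=r_i$ for $x\le0$. Then Algorithm 2.2, started from $\underline u=-2v$ and $\overline u=v$, satisfies*

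$$
\underline u^{(k)}\le u^*\le\overline u^{(k)},\qquad
\overline u^{(k)}-\underline u^{(k)}\le5\cdot0.97^k\,v,\qquad k\ge0 .
$$

*Proof.* Let $w$ solve $P(A,\psi)$. Where $w<0$, we have $-Aw=r\le0$. Where $w>v$, we have $A(w-v)\le-r-Av\le0$. Lemma 3.1(ii) gives $0\le w\le v$. Since $\psi=\phi$ for positive arguments, $w$ solves (1.1), and so $w=u^*$.

Initially $t=3v$, and the trisection points are $0$ and $-v$. Thus $\overline a=Av+r\ge0$ and $\underline a=2Av-r\ge0$. It follows that $\rho=3Av$ and that every component of $\Pi$ equals $9$. By Lemma 3.3 and (3.7), the width after $k$ steps satisfies $t^2\le18\cdot0.94^k\,v^2$. □

For a general problem, the initial potential can be arbitrarily large. We remove this difficulty by two preliminary runs.

To treat $H_+$-matrices, write $A=M+E$, where $E\ge0$ consists of the positive off-diagonal entries of $A$. We use the standard doubled matrix

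$$
\widehat A=\begin{pmatrix}M&-E\\-E&M\end{pmatrix}.
$$

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $A$ be an $H_+$-matrix, let $\phi_i:\mathbb R\to[-\infty,+\infty]$ be nondecreasing, let $u^{(0)},y^{(0)},v$ be as in (2.2), and let $0<\varepsilon\le1/2$. Then bounds for the solution of (2.1) with*

$$
\underline u\le u^*\le\overline u,\qquad \overline u-\underline u\le\varepsilon v
$$

*can be computed with at most $C\log(1/\varepsilon)$ evaluations of $\phi$, linear solves, matrix-vector products and componentwise vector operations. The linear systems are nonnegative diagonal shifts of $\widehat A$, or of $A$ itself if $A$ is an M-matrix.*

*Proof.* **Reductions.** We have

$$
\widehat A(x,x)=(\langle A\rangle x,\langle A\rangle x),\qquad \widehat A(x,-x)=(Ax,-Ax).
$$

By the first identity, $\widehat A$ maps some positive vector to a positive vector, so it is an M-matrix. By the second, $(u^*,-u^*)$ solves $P(\widehat A,\widehat\phi)$ with $\widehat\phi(x,x')=(\phi(x),-\phi(-x'))$. Condition (2.2) holds for the residual $(r,-r)$ and the vector $(v,v)$. We may therefore assume that $A$ is an M-matrix.

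Replace $\phi(x)$ by $Au^{(0)}+\phi(u^{(0)}+x)$, and give it the value $r$ at $0$. It remains nondecreasing, and now $u^{(0)}=0$ and $\phi(0)=r$. By (2.3) and Lemma 3.1(ii),

$$
|u^*|\le v. \tag{3.11}
$$

Hence $|Au^*|\le|A|v$. Truncating $\phi$ to $[-|A|v,|A|v]$ changes neither $u^*$ nor $\phi(0)$, so we may assume that $\phi$ is real-valued. Fix $k\ge1$ and put $\delta=5\cdot0.97^k$.

**Two preliminary runs.** Apply $k$ steps of Theorem 3.1 to the NCP with the nonlinearity $\phi-r_+$. Here $\psi(x)=\phi(x_+)-r_+$. Let $w^+\ge0$ be the solution. Where $u^*>w^+$, choosing $x$ strictly between them gives

$$
-Aw^+\le\psi(x)\le\phi(x)\le-Au^*.
$$

Hence $u^*\le w^+$. Let $\overline u,t,\rho$ be the final quantities, and put $m=\overline u-t/3$ and $b=m_+$. Then

$$
b\ge0,\qquad u^*\le b+\delta v .
$$

Set $\sigma=\rho+(At)_-+Av\ge0$. We have $t\ge3\cdot2^{-k}v$ by Lemma 3.3, and $\mathcal E\big(t(\rho+(At)_-)\big)\le18$ by (3.7). Therefore $A^{-1}\sigma\le7\cdot2^kv$.

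From $Am+\psi(m)=\overline a-At/3$ we get $Am+\phi(b)-r\le\sigma$. The vector $\phi(b)-r$ is nonnegative and vanishes where $m\le0$. By Lemma 3.1(i), $Ab+\phi(b)-r\le\sigma$. In particular $(Ab)_-\le\sigma-Ab$, and so

$$
|Ab|+\phi(b)-r\le3\sigma-2Ab .
$$

Since $b\ge0$, this implies

$$
A^{-1}\big(|Ab|+\phi(b)-r\big)\le21\cdot2^kv .
$$

The same construction for $-\phi(-x)$ yields a vector $b'\le0$ with

$$
u^*\ge b'-\delta v,\qquad A^{-1}\big(|Ab'|+r-\phi(b')\big)\le21\cdot2^kv .
$$

**The final run.** Put

$$
\omega=Av+|Ab|+|Ab'|+\phi(b)-\phi(b').
$$

Then $A^{-1}\omega\le43\cdot2^kv$, and $|\phi|\le\omega$ on $[b',b]$. Redefine $\psi_i$ to be $\phi_i$ on $[b_i',b_i]$, to be $-\omega_i$ below this interval, and to be $\omega_i$ above it. This function is nondecreasing. Let $w$ solve $P(A,\psi)$. Since $\psi(0)=r$, we have $|w|\le v$ as in (3.11).

Where $w>b$, we have $A(w-b)=-\omega-Ab\le0$. Hence $w\le b$, and similarly $w\ge b'$.

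Where $w<u^*-\delta v$, choose $x$ strictly between these two numbers. It lies in $[b',b]$, so that $-Aw\le\phi(x)\le-Au^*$. Thus $A(u^*-\delta v-w)\le0$ in these components. Lemma 3.1(ii) and the symmetric argument give

$$
|w-u^*|\le\delta v .
$$

Run Algorithm 2.2 for $\psi$ from the bounds $-v$ and $v$. Initially $t=2v$ and $\rho\le4\omega$, so $\Pi\le344\cdot2^k$. After $13k+60$ steps,

$$
(t/v)^2\le688\cdot2^k\cdot2^{-k-5}\cdot0.94^k\le\delta^2 .
$$

Enlarging the resulting box by $\delta v$ on each side gives an enclosure of $u^*$ of width at most $15\cdot0.97^kv$. The three runs take $15k+60$ steps in total, and $k=O(\log(1/\varepsilon))$ suffices. □

The linear systems need not be solved exactly. We use the following result of Ahmadinejad, Jambulapati, Saberi and Sidford [1]. Let $T$ be an M-matrix of order $n$ with $N$ nonzeros, and let a bound $K\ge\|T\|_\infty\|T^{-1}\|_\infty$ be given. Then a randomised algorithm finds, with high probability, a vector $x$ with $\|Tx-f\|_2\le\eta\|f\|_2$ in $N\operatorname{polylog}(nK/\eta)$ arithmetic operations.

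**Corollary 3.1.** *In the setting of Theorem 3.2, let $A$ have $N$ nonzeros, and let a bound $\kappa\ge\|A\|_\infty\|\langle A\rangle^{-1}\|_\infty$ be given. With high probability, a vector $u$ with*

$$
\|u-u^*\|_\infty\le\varepsilon\|r\|_\infty/\|A\|_\infty
$$

*can be computed with $O(\log(\kappa/\varepsilon))$ evaluations of $\phi$ and $N\operatorname{polylog}(n\kappa/\varepsilon)$ arithmetic operations.*

*Proof.* The case $r=0$ is trivial. After doubling and scaling, $A$ is an M-matrix and $\|A\|_\infty=\|r\|_\infty=1$. One approximate solve gives $v$ with $1\le Av\le2$, so that $1\le v\le2\kappa$. We follow the proof of Theorem 3.2 with the accuracy $\varepsilon/(2\kappa)$.

Call a quantity moderate if it is bounded by $(n\kappa/\varepsilon)^{O(1)}$. There are $O(\log(\kappa/\varepsilon))$ steps, each width changes by a bounded factor per step, and $\phi$ has been truncated. Hence $s$, $1/s$, $a$, $h$ and all entries in Algorithm 2.1 are moderate. The inverses of its matrices have maximum norm at most $\kappa$.

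Project the computed $q$ onto $[0,s]$. Its error changes $g$, $G$ and $\Omega$ by a moderate multiple of that error. The iteration (2.4) is nonexpansive in the norm $\|x/s\|_\infty$, because $Qs\le s$. So, for any $\tau$ with moderate $1/\tau$, solves with moderate $1/\eta$ produce a vector $\widehat z$ with $|A(\widehat z-z)|\le\tau$. Here $z$ is the exact output for the current input.

We use the displacement $\widetilde z=\widehat z-\tau v$. It satisfies

$$
0\le A(z-\widetilde z)\le3\tau,\qquad 0\le z-\widetilde z\le3\tau v .
$$

Since $\widetilde z\le z$, the new bounds still enclose the solution. If $3\tau v\le s/100$, Lemma 3.2 shows that $\widetilde z$ satisfies (3.8) with $\xi+B(z-\widetilde z)$ in place of $\xi$. By (3.10), $\Pi'$ exceeds $0.93\,\Pi$ by at most a moderate multiple of $\tau$.

By (3.7), $1/\Pi$ is moderate. A suitable $\tau$ therefore gives $\Pi'\le0.94\,\Pi$, and the proofs of Theorems 3.1 and 3.2 apply unchanged. □

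## 4. Examples

The following examples are analytical. No numerical experiments are reported.

**Example 4.1** (cf. [7, Example 4.2]). Let $A$ be the five-point discretisation of $-\Delta$ on the unit square with Dirichlet conditions, and let $\phi(u)=u-\sin u+f$ with $-10\le f\le0$. The grid function $v(x,y)=5x(1-x)$ satisfies $Av\ge10$ and $v\le5/4$. Theorem 3.1 gives

$$
\big\|\overline u^{(k)}-\underline u^{(k)}\big\|_\infty\le6.25\cdot0.97^k
$$

on every mesh. The same bound holds if $u-\sin u$ is multiplied by an arbitrarily large positive factor, so that the condition of [7] fails. It also holds if this term is replaced by $\sqrt u$, by $e^u-1$, or by a nondecreasing step function that vanishes at zero.

**Example 4.2.** An implicit time step for a two-phase Stefan problem has the form $Au+H(u)\ni f$. The enthalpy $H$, divided by the time step, is a diagonal maximal monotone graph with jumps, normalised so that $0\in H(0)$. Let $A$ be an irreducible M-matrix and let $f\ne0$. Theorem 3.2 gives the accuracy $\varepsilon A^{-1}|f|$ in $O(\log(1/\varepsilon))$ linear solves. The constant does not depend on the mesh, the time step, the latent heat or the coefficients of $A$.

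**Example 4.3** (optimality). Let $n=1$, $A=1$ and $0<\alpha<1$. Put $\phi(x)=-1$ for $x<\alpha$ and $\phi(x)=0$ for $x\ge\alpha$. Then $u^*=\alpha$, and $v=1$ is admissible. A deterministic method with $k$ evaluations has at most $2^k$ possible outputs on this family, and its enclosures must cover $(0,1)$. A guaranteed width $\varepsilon$ therefore requires $k\ge\log_2(1/\varepsilon)$. Thus the number of evaluations in Theorems 3.1 and 3.2 has the optimal order.

## 5. Conclusions

For $H_+$-matrices, a weakly nonlinear complementarity problem with any diagonal monotone term can be solved with as many evaluations as scalar bisection, up to an absolute factor. The number of linear solves has the same order. The accuracy is measured relative to the componentwise bound given by the initial residual.

For this class of matrices, explicit treatment of the nonlinearity therefore needs no smallness, smoothness or convexity assumption, provided that the diagonal penalties are adapted. Reducing the number of inner iterations to a practical size remains open.
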